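# From Local to Global Error Bounds for a Class of Monotone Generalized Nonlinear Complementarity Problems over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Wang stated a global error bound with exponent $2/(1+\gamma)$ for the $\gamma$-strongly monotone generalized nonlinear complementarity problem over a polyhedral cone (GNCP). We show that their hypotheses give the exponent $1/(1+\gamma)$ and that, for $\gamma\ge1$, no other exponent is valid in general. We then replace strong monotonicity by monotonicity, under a regularity condition which holds for square problems with one strongly nonexpanding mapping. If the solution set is bounded or the data are real analytic, local Hölder error bounds extend to global ones with the same exponent and an added linear term. For analytic data such a global bound always exists. For square monotone polynomial problems with one strongly nonexpanding mapping, we obtain an explicit exponent and show that it is attained for infinitely many degrees in every dimension.

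## 1. Introduction

Let $\mathcal K=\{v\in\mathbb R^m\mid Av\ge0,\ Bv=0\}$ be a polyhedral cone with dual cone $\mathcal K^\circ$, and let $F,G:\mathbb R^n\to\mathbb R^m$ be continuous. The generalized nonlinear complementarity problem (GNCP) asks for $x^*\in\mathbb R^n$ with
$$F(x^*)\in\mathcal K,\qquad G(x^*)\in\mathcal K^\circ,\qquad F(x^*)^\top G(x^*)=0. \tag{1}$$
We always assume that its solution set $X^*$ is nonempty; see [1, 2] for background. Our aim is to estimate $\operatorname{dist}(x,X^*)$ by the residual
$$r(x)=\operatorname{dist}(F(x),\mathcal K)+\operatorname{dist}(G(x),\mathcal K^\circ)+[F(x)^\top G(x)]_+ .$$

For monotone linear complementarity problems, Mangasarian and Shiau [3] proved a global bound in terms of $r+r^{1/2}$. Mangasarian [4] removed the square root when a nondegenerate solution exists, and the affine GNCP was treated in [5]. For nonlinear data, Sun and Wang [6] assumed $\gamma$-strong monotonicity and Hölder continuity. In [7, Theorem 13] they dropped Hölder continuity and stated that
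$$\operatorname{dist}(x,X^*)\le\rho\,\tilde r(x)^{2/(1+\gamma)},\qquad\forall x\in\mathbb R^n, \tag{2}$$
whenever $F$ is $\gamma$-strongly $G$-monotone and $G$ is strongly nonexpanding. Here
$$\tilde r=\|[AF]_-\|+\|BF\|+\|[UG]_-\|+\|VG\|+[F^\top G]_++[F^\top G]_+^{1/2}.$$
The matrices $U,V$ are built under a rank condition on $A$, and $U\nu\ge0$, $V\nu=0$ implies $\nu\in\mathcal K^\circ$.

Without monotonicity, Luo and Pang [8] obtained Hölder bounds for analytic systems on compact sets. For polynomial data of degree $d\ge2$ on the orthant, Pham and Nguyen [9] obtained bounds on compact sets whose reciprocal exponents are at least $(d+1)(3d)^{n-1}$. Global bounds under further conditions appear in [9, 10]. A global bound for analytic data is also announced in [11]; only its abstract was available to us, so we make no comparison with it. Related results for convex polynomials are given in [12–14].

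In this paper, we first show that (2) is false as stated and prove it with the exponent $1/(1+\gamma)$ (Theorem 6 and Example 22). Our main purpose is then to remove strong monotonicity. Suppose that $F$ is monotone with respect to $G$, that $m=n$, and that $G$ is strongly nonexpanding. We prove the following.

1. If $X^*$ is bounded or $F,G$ are real analytic, then local bounds by $r^\theta$, $0<\theta\le1$, at the solutions imply a global bound by $r+r^\theta$ (Theorems 12 and 18).
2. If $F,G$ are real analytic, then a global bound by $r+r^{1/k}$ always holds, where $k$ is an order of vanishing along lines (Theorem 18 and Remark 21). Neither boundedness of $X^*$ nor strict feasibility is needed.
3. If $F,G$ are polynomial of degrees at most $d_F,d_G\ge1$, then $k\le d_Fd_G^{\,n-1}+1$ (Theorem 20). This is optimal for $(d_F,d_G)=(d,1)$ with $d$ odd, and for $(3d,d)$ with $d\ge3$ odd and $n\ge2$ (Example 24).

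The first two results hold under the weaker condition (A2) below, which allows $m\ne n$.

We close this section with some notation. The norm $\|\cdot\|$ is Euclidean, and $c$ denotes a positive constant that is independent of $x$ and may change from line to line. For $\omega=(\mu;\nu)$ and $\omega'=(\mu';\nu')$ in $\mathbb R^{2m}$, put
$$q(\omega)=\mu^\top\nu,\qquad b(\omega,\omega')=\mu^\top\nu'+\nu^\top\mu',\qquad\sigma(\omega)=\mu+\nu,$$
so that $q(\omega+\omega')=q(\omega)+b(\omega,\omega')+q(\omega')$. Let $W(x)=(F(x);G(x))$, $\Gamma=W(\mathbb R^n)$ and $\Omega^*=W(X^*)$. We fix a solution $x^*$ and write
$$\omega^*=(\mu^*;\nu^*)=W(x^*),\qquad\varphi(x)=q(W(x)-\omega^*).$$

## 2. Global Error Bound for the GNCP

We begin with the terminology of [7].

**Definition 1.** The mapping $F$ is *monotone with respect to $G$* if $q(W(x)-W(y))\ge0$ for all $x,y$. It is *$\gamma$-strongly $G$-monotone*, $\gamma>0$, if $q(W(x)-W(y))\ge c_1\|G(x)-G(y)\|^{1+\gamma}$ for some $c_1>0$ and all $x,y$. The mapping $G$ is *strongly nonexpanding* if $\|G(x)-G(y)\|\ge\alpha\|x-y\|$ for some $\alpha>0$ and all $x,y$.

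**Assumption 2.**

- (A1) $F$ is monotone with respect to $G$.
- (A2) The range $E$ of $F+G$ is an affine subspace, and there is $\kappa>0$ such that
$$\operatorname{dist}\big(x,(F+G)^{-1}(z)\big)\le\kappa\|F(x)+G(x)-z\|,\qquad\forall x\in\mathbb R^n,\ z\in E.$$
- (A3) If $\Omega^*$ contains a half-line, then $\Gamma$ contains the whole line through it.

**Remark 3.** Condition (A2) holds when $F$ and $G$ are affine. It also follows from (A1) when $m=n$ and $G$ is strongly nonexpanding. Indeed, $F+G$ is then strongly nonexpanding, so its range is closed. The range is also open by invariance of domain, so $E=\mathbb R^n$ and we may take $\kappa=1/\alpha$.

Condition (A3) is vacuous when $X^*$ is bounded. For analytic data it follows from (A1) and (A2) by Lemma 14.

We shall use Hoffman's bound [15].

**Lemma 4.** *For every matrix $H$ there is $c>0$ such that*
$$\operatorname{dist}(\omega,\{v\mid Hv\le h\})\le c\|(H\omega-h)_+\|$$
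*for all $\omega$ and all $h$ for which this set is nonempty. In particular, for a polyhedron $Q$ and a linear subspace $L$, there is $c>0$ such that*
$$\operatorname{dist}(\omega,Q\cap(v+L))\le c\,[\operatorname{dist}(\omega,Q)+\operatorname{dist}(\omega-v,L)],\qquad\forall\omega,\ \forall v\in Q. \tag{3}$$

Lemma 4 gives $r\le c\,\tilde r$. Thus every error bound below in terms of $r$ also holds with the residual of [7].

Define the polyhedral cone
$$P=\big(\mathcal K\cap\{\nu^*\}^\perp\big)\times\big(\mathcal K^\circ\cap\{\mu^*\}^\perp\big),$$
which contains $\omega^*$. It yields an equivalent form of the residual.

**Lemma 5.** *We have $\varphi(x)\le\max\{1,\|\omega^*\|\}\,r(x)$. Under (A1),*
$$c^{-1}r(x)\le\varphi(x)+\operatorname{dist}(W(x),P)\le c\,r(x),\qquad\forall x\in\mathbb R^n, \tag{4}$$
*and hence $\Omega^*=\{\omega\in\Gamma\cap P\mid q(\omega-\omega^*)=0\}$.*

*Proof.* Since $q(\omega^*)=0$,
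$$F(x)^\top G(x)=\varphi(x)+b(W(x),\omega^*). \tag{5}$$
The linear function $b(\cdot,\omega^*)$ is nonnegative on $C=\mathcal K\times\mathcal K^\circ$. Hence $b(\omega,\omega^*)\ge-\|\omega^*\|\operatorname{dist}(\omega,C)$, which proves the first claim.

Under (A1) we have $\varphi\ge0$, so (5) gives $[b(W(x),\omega^*)]_+\le r(x)$. Since $P=\{\omega\in C\mid b(\omega,\omega^*)\le0\}$, Lemma 4 yields the right inequality in (4). The left one follows from $P\subset C$, from (5), and from $|b(\omega,\omega^*)|\le\|\omega^*\|\operatorname{dist}(\omega,P)$. □

The first claim already gives the correct form of (2), for arbitrary $m$ and $n$.

**Theorem 6.** *Suppose that $\varphi(x)\ge c_2\|x-x^*\|^{1+\gamma}$ for some $c_2,\gamma>0$ and all $x$. This holds, with $c_2=c_1\alpha^{1+\gamma}$, if $F$ is $\gamma$-strongly $G$-monotone and $G$ is strongly nonexpanding. Then $X^*=\{x^*\}$ and*
$$\|x-x^*\|\le\left(\frac{\max\{1,\|\omega^*\|\}}{c_2}\,r(x)\right)^{1/(1+\gamma)},\qquad\forall x\in\mathbb R^n.$$

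*Proof.* Combine the hypothesis with the first claim of Lemma 5. □

**Remark 7.** Theorem 6 is elementary, and (5) is the usual identity of the linear theory [3]. Together with Remark 3, the theorem shows that for $m=n$ the hypotheses of [7, Theorem 13] imply (A1)–(A3).

For the rest of this section, (A1) and (A2) are in force. We use Minty's parametrization [16]. For $\omega,\omega'\in\Gamma$, (A1) gives
$$\|\omega-\omega'\|\le\|\sigma(\omega-\omega')\|\le\sqrt2\,\|\omega-\omega'\|.$$
So $\sigma$ maps $\Gamma-\omega^*$ bijectively onto the linear subspace $D=E-\sigma(\omega^*)$, and $\Gamma$ is closed. Let $J:D\to\Gamma-\omega^*$ be the inverse map, and put $N(z)=\mu-\nu$ when $J(z)=(\mu;\nu)$. Then
$$J(z)=\tfrac12\big(z+N(z);\,z-N(z)\big),\qquad4q(J(z)-J(z'))=\|z-z'\|^2-\|N(z)-N(z')\|^2.$$
Thus $N$ is 1-Lipschitz, $N(0)=0$, and
$$\psi(z):=q(J(z))=\tfrac14\big(\|z\|-\|N(z)\|\big)\big(\|z\|+\|N(z)\|\big). \tag{6}$$
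Since $W^{-1}(\omega)=(F+G)^{-1}(\sigma(\omega))$ for $\omega\in\Gamma$, and $X^*=W^{-1}(\Omega^*)$, condition (A2) gives
$$\operatorname{dist}(x,W^{-1}(\omega))\le c\|W(x)-\omega\|\quad(\omega\in\Gamma),\qquad\operatorname{dist}(x,X^*)\le c\operatorname{dist}(W(x),\Omega^*). \tag{7}$$

We next split off the directions along which the monotonicity inequality is an equality. Set
$$\Lambda=\{\lambda\in\mathbb R^{2m}\mid q(\lambda)=0,\ \omega^*+\mathbb R\lambda\subset\Gamma\}.$$
The following lemma parallels the splitting of a convex function along its directions of linearity; compare [17, 18].

**Lemma 8.** *The set $\Lambda$ is a linear subspace, $\Gamma+\Lambda=\Gamma$, and*
$$q(\omega-\omega'+\lambda)=q(\omega-\omega'),\qquad\forall\omega,\omega'\in\Gamma,\ \lambda\in\Lambda. \tag{8}$$

*Proof.* Let $\lambda\in\Lambda$ and $\omega\in\Gamma$. For all real $t$,
$$0\le q(\omega-\omega^*-t\lambda)=q(\omega-\omega^*)-t\,b(\omega-\omega^*,\lambda).$$
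Hence $b(\omega-\omega^*,\lambda)=0$. Subtracting the same equality for $\omega'$ proves (8).

Since $\sigma(\lambda)\in D$, there is $\omega'\in\Gamma$ with $\sigma(\omega')=\sigma(\omega+\lambda)$. Then $\omega+\lambda-\omega'=(a;-a)$ for some $a$, and (8) gives $-\|a\|^2=q(\omega-\omega')\ge0$. So $\omega+\lambda=\omega'\in\Gamma$.

Finally, $\Lambda$ is closed under scalar multiplication. If $\lambda,\lambda'\in\Lambda$, then $\omega^*+t\lambda'+t\lambda\in\Gamma$ for all $t$, and $q(\lambda'+\lambda)=q(\lambda')=0$ by (8). □

**Lemma 9.** *(i) If $\psi(z)=0$, then $J(tz)=tJ(z)$ for $0\le t\le1$.*

*(ii) If $\|z_j\|\to\infty$, $\psi(z_j)/\|z_j\|\to0$ and $J(z_j)/\|z_j\|\to\lambda$, then $q(\lambda)=0$ and $\omega^*+\mathbb R_+\lambda\subset\Gamma$.*

*Proof.* Suppose that $N(z)\ne0$, and put $h=z/\|z\|$, $g=N(z)/\|N(z)\|$ and $\eta=\|z\|-\|N(z)\|$. By (6), $\eta\le4\psi(z)/\|z\|$. For $0\le t\le\|z\|$,
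$$g^\top N(th)\ge\|N(z)\|-\|z-th\|=t-\eta.$$
As $\|N(th)\|\le t$, it follows that
$$\|N(th)-tg\|^2\le2t\eta. \tag{9}$$

In (i) we may assume $z\neq0$. Then $\eta=0$ and $g=N(z)/\|z\|$, so (9) proves the claim.

In (ii) we have $\eta_j\to0$. Hence $h_j$ and $g_j$ converge to unit vectors $h$ and $g$ with $\lambda=\frac12(h+g;h-g)$, and so $q(\lambda)=0$. Passing to the limit in (9) gives $J(th)=t\lambda$ for all $t\ge0$. □

Let $u(x)$ be the orthogonal projection of $W(x)-\omega^*$ onto $\Lambda^\perp$. The next lemma shows that only this component matters.

**Lemma 10.** *There is $c>0$ such that the following hold for every $x\in\mathbb R^n$.*

*(i) There is $x'$ with $u(x')=u(x)$, $r(x')\le c\,r(x)$ and*
$$\|x'-x^*\|+\|W(x')-\omega^*\|\le c\,[\|u(x)\|+r(x)].$$

*(ii) For every $\bar x\in X^*$, we have $\operatorname{dist}(x,X^*)\le c\,[r(x)+\|u(x)-u(\bar x)\|]$.*

*Proof.* (i) Let $v$ be the projection of $W(x)$ onto $P$, and let $e=W(x)-v$. By (4), $\|e\|\le c\,r(x)$. Applying (3) at $\omega^*\in P$, we find $v'\in P\cap(v+\Lambda)$ with
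$$\|v'-\omega^*\|\le c\,[\|u(x)\|+\|e\|].$$
The point $\omega'=v'+e$ lies in $W(x)+\Lambda\subset\Gamma$. Let $x'$ be a point of $W^{-1}(\omega')$ nearest to $x^*$. Then $u(x')=u(x)$, $\varphi(x')=\varphi(x)$ by (8), and $\operatorname{dist}(W(x'),P)\le\|e\|$. The estimates follow from (4) and (7).

(ii) By Lemmas 5 and 8, $P\cap(W(\bar x)+\Lambda)\subset\Omega^*$. Apply (3) with $\omega=W(x)$ and $v=W(\bar x)$, and then use (4) and (7). □

**Lemma 11.** *Under (A1)–(A3), $\|u(x)\|\le c\,[1+r(x)]$ for all $x$.*

*Proof.* Otherwise there are $x_j$ with $\|u(x_j)\|\to\infty$ and $r(x_j)/\|u(x_j)\|\to0$. Replace each $x_j$ by the point $x_j'$ of Lemma 10(i). Both limits persist, and $z_j=\sigma(W(x_j)-\omega^*)$ now satisfies
$$\|u(x_j)\|\le\|z_j\|\le c\|u(x_j)\|.$$
Along a subsequence, $J(z_j)/\|z_j\|\to\lambda$. The projection of $\lambda$ onto $\Lambda^\perp$ has norm at least $1/c$, so $\lambda\notin\Lambda$.

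By (4), both $\psi(z_j)/\|z_j\|$ and $\operatorname{dist}(W(x_j),P)/\|z_j\|$ tend to zero. The first limit and Lemma 9(ii) give $q(\lambda)=0$ and $\omega^*+\mathbb R_+\lambda\subset\Gamma$. The second gives $\lambda\in P$. By Lemma 5, $\omega^*+\mathbb R_+\lambda\subset\Omega^*$. Now (A3) implies $\lambda\in\Lambda$, a contradiction. □

We can now prove the main result of this section.

**Theorem 12.** *Suppose that (A1)–(A3) hold.*

*(i) For every $\varepsilon>0$ there is $\rho>0$ such that $\operatorname{dist}(x,X^*)\le\varepsilon+\rho\,r(x)$ for all $x\in\mathbb R^n$.*

*(ii) Let $0<\theta\le1$, and suppose that $X^*$ is bounded or that $F,G$ are locally Lipschitz. There is $\rho>0$ such that*
$$\operatorname{dist}(x,X^*)\le\rho\,[r(x)+r(x)^\theta],\qquad\forall x\in\mathbb R^n, \tag{10}$$
*if and only if every solution has a neighborhood on which $\operatorname{dist}(\cdot,X^*)$ is at most a constant multiple of $r^\theta$.*

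*(iii) If $F,G$ are subanalytic, then (10) holds for some $\rho>0$ and $\theta\in(0,1]$.*

*Proof.* Lemma 10(ii) with $\bar x=x^*$ and Lemma 11 give
$$\operatorname{dist}(x,X^*)\le c\,[1+r(x)],\qquad\forall x\in\mathbb R^n. \tag{11}$$
So each global bound needs to be proved only for small $r(x)$.

Let $r(x)\le1$. By Lemma 11, the point $x'$ of Lemma 10(i) lies in a fixed ball about $x^*$. Let $\bar x$ be a solution nearest to $x'$. Both $x'$ and $\bar x$ lie in the closed ball $\mathbb B$ of twice that radius. Since $u(x)=u(x')$, Lemma 10 gives
$$\operatorname{dist}(x,X^*)\le c\,[r(x)+\|W(x')-W(\bar x)\|],\qquad r(x')\le c\,r(x). \tag{12}$$

(i) The function $r$ is continuous with zero set $X^*$. By compactness, $\|x'-\bar x\|\to0$ uniformly as $r(x)\to0$. Since $W$ is uniformly continuous on $\mathbb B$, (12) gives $\operatorname{dist}(x,X^*)\le\varepsilon$ whenever $r(x)$ is small enough.

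(ii) Necessity is clear. Conversely, the local bounds imply, by a finite covering, that $\operatorname{dist}(\cdot,X^*)\le c\,r^\theta$ on each compact set. If $X^*$ is bounded, then $\{x\mid r(x)\le1\}$ is compact by (11), and we are done. If $W$ is locally Lipschitz, then
$$\|W(x')-W(\bar x)\|\le c\operatorname{dist}(x',X^*)\le c\,r(x)^\theta,$$
and (12) applies.

(iii) We use the Łojasiewicz inequality [19, Theorem 6.4]: if $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le c|f|^\beta$ for some $c>0$ and $\beta\in(0,1]$. On $\mathbb B$ it gives $\operatorname{dist}(x',X^*)\le c\,r(x')^{\beta_1}$. On $\mathbb B\times\mathbb B$ it gives $\|W(x')-W(\bar x)\|\le c\|x'-\bar x\|^{\beta_2}$. By (12), we may take $\theta=\beta_1\beta_2$. □

**Remark 13.** For convex functions with compact sets of minimizers, a passage from local to global bounds is known [20]. Theorem 12 needs no potential function and allows $X^*$ to be unbounded.

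It also localizes the hypothesis of [7]. Let $m=n$, let (A1) hold, and let $G$ be strongly nonexpanding. Suppose that $\varphi(x)\ge c_2\|x-x^*\|^{1+\gamma}$ only near $x^*$. Then $x^*$ is an isolated solution. By Lemmas 5 and 9(i), $\Omega^*$ is star-shaped about $\omega^*$. Since $W$ is a homeomorphism onto $\Gamma$, this forces $X^*=\{x^*\}$. Hence (10) holds with $\theta=1/(1+\gamma)$.

## 3. Global Error Bound for the Analytic GNCP

Throughout this section, $F$ and $G$ are real analytic on $\mathbb R^n$ and satisfy (A1) and (A2). This includes every monotone affine pair.

**Lemma 14.** *The map $J$ is real analytic, and $\varphi(x)=0$ if and only if $u(x)=0$. Consequently $\Omega^*=P\cap(\omega^*+\Lambda)$ is a polyhedron, and (A3) holds.*

*Proof.* Put $\Phi=F+G$. Suppose that a unit vector $h\in D$ is orthogonal to the range of $\Phi'(x)$. By (A2), for $t>0$ there is $x_t$ with $\Phi(x_t)=\Phi(x)+th$ and $\|x_t-x\|\le\kappa t$. Then $t=h^\top(\Phi(x_t)-\Phi(x))=o(t)$, which is impossible. So $\Phi$ is a submersion onto $E$ and has local analytic right inverses. Composing them with $W$ shows that $J$ is analytic.

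If $\psi(z)=0$, the identity $J(tz)=tJ(z)$ of Lemma 9(i) extends to all real $t$. Hence $J(z)\in\Lambda$. Conversely, $q$ vanishes on $\Lambda$. The remaining claims follow from Lemma 5 and the inclusion $\omega^*+\Lambda\subset\Gamma$. □

The next lemma adapts a standard argument for convex functions of finite type; compare [21].

**Lemma 15.** *Let $f$ be real analytic on a Euclidean space $Y\ne\{0\}$, with $f(0)=0$ and $f>0$ elsewhere. Suppose that $t\mapsto f(th)$ is nondecreasing on $\mathbb R_+$ for each unit vector $h$. Then the orders of vanishing of these functions at $0$ have a finite maximum $k\ge2$, and $\|y\|^k\le c\,f(y)$ for $\|y\|\le1$.*

*Proof.* Write $f(th)=\sum_ja_j(h)t^j$ for small $t$. The open sets $\{h\mid a_j(h)\ne0\}$ cover the unit sphere. By compactness, $k$ is finite and $\sum_{j\le k}|a_j(h)|$ is bounded away from zero. Also $k\ge2$, because $0$ minimizes $f$.

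All norms on the polynomials of degree at most $k$ are equivalent. Hence there are $\delta_1,\delta_2>0$ such that, for $0<\tau\le1$,
$$\max_{0\le t\le\tau}\Big|\sum_{j\le k}a_j(h)t^j\Big|\ge\delta_1\sum_{j\le k}|a_j(h)|\tau^j\ge\delta_2\tau^k.$$
Taylor's formula now gives
$$f(\tau h)=\max_{0\le t\le\tau}f(th)\ge\delta_2\tau^k-c\,\tau^{k+1},$$
uniformly in $h$. This proves the estimate for small $\tau$, and monotonicity extends it to $\tau\le1$. □

It follows that analytic monotone data always satisfy a substitute for $\gamma$-strong monotonicity.

**Lemma 16.** *There are an integer $k\ge2$ and $c>0$ such that*
$$\min\{\|u(x)\|^k,\|u(x)\|\}\le c\,\varphi(x),\qquad\forall x\in\mathbb R^n. \tag{13}$$

*Proof.* Let $Y$ be the orthogonal complement of $\sigma(\Lambda)$ in $D$. Write $\sigma(W(x)-\omega^*)=y+\sigma(\lambda)$ with $y\in Y$ and $\lambda\in\Lambda$. By Lemma 8, $W(x)-\omega^*-\lambda=J(y)$. Therefore
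$$\varphi(x)=\psi(y),\qquad\|u(x)\|\le\|J(y)\|\le\|y\|.$$
We may assume $Y\ne\{0\}$. By Lemma 14, $\psi$ is analytic on $Y$ and positive on $Y\setminus\{0\}$.

Since $N$ is 1-Lipschitz, both factors in (6) are nonnegative and nondecreasing along rays from $0$. Lemma 15 thus gives $\|y\|^k\le c\,\psi(y)$ for $\|y\|\le1$. For $\|y\|\ge1$, the first factor is at least its positive minimum over the unit sphere of $Y$, and the second is at least $\|y\|$. So $\|y\|\le c\,\psi(y)$ in this case. □

**Definition 17.** The *type* of the GNCP is the least integer $k\ge2$ for which (13) holds. A solution $x^*$ is *nondegenerate* if $G(x^*)=A^\top w_1+B^\top w_2$ for some $w_2$ and some $w_1\ge0$ with $AF(x^*)+w_1>0$.

By Lemmas 8 and 14, $\Lambda$, $u$ and $\varphi$ do not depend on the choice of $x^*\in X^*$. Neither, therefore, does the type.

**Theorem 18.** *Let $F,G$ be real analytic and satisfy (A1) and (A2), and let $k$ be the type. Then there is $\rho>0$ such that*
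$$\operatorname{dist}(x,X^*)\le\rho\,[r(x)+r(x)^{1/k}],\qquad\forall x\in\mathbb R^n. \tag{14}$$
*Moreover, if $0<\theta\le1$ and $\operatorname{dist}(\cdot,X^*)\le c\,r^\theta$ near a single solution, then (10) holds.*

*Proof.* By (13) and (4), $\|u(x)\|\le c\,[r(x)+r(x)^{1/k}]$. Lemma 10(ii) with $\bar x=x^*$ gives (14).

For the second claim, take the given solution as $x^*$. When $r(x)$ is small, so is $\|u(x)\|$, and the point $x'$ of Lemma 10(i) lies in the given neighborhood. Then (12) and the local Lipschitz continuity of $W$ give $\operatorname{dist}(x,X^*)\le c\,r(x)^\theta$. The other points are covered by (11). □

The exponent improves under nondegeneracy. It also improves for the natural residual
$$r_{\rm nat}(x)=\|F(x)-\Pi_{\mathcal K}(F(x)-G(x))\|,$$
where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. The affine prototypes of these two statements are due to Mangasarian [4] and Robinson [22].

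**Theorem 19.** *Suppose that the hypotheses of Theorem 18 hold.*

*(i) If a nondegenerate solution exists, then (10) holds with $\theta=1/(k-1)$.*

*(ii) With or without such a solution, there are $\varepsilon,\rho>0$ such that $\operatorname{dist}(x,X^*)\le\rho\,r_{\rm nat}(x)^{1/(k-1)}$ for all $x\in\mathbb R^n$ with $r_{\rm nat}(x)\le\varepsilon$.*

*Proof.* Call $Q=Q_1\times Q_2$ *complementary* if $Q_1\subset\mathcal K$ and $Q_2\subset\mathcal K^\circ$ are mutually orthogonal polyhedral cones. Then $q$ vanishes on $Q-Q$, and $Q\cap\Gamma\subset\Omega^*$. We claim that for each such $Q$,
$$\operatorname{dist}(x,X^*)\le c\,\delta^{1/(k-1)}\quad\text{whenever }\delta:=\operatorname{dist}(W(x),Q)\text{ is small enough}. \tag{15}$$

*Case 1* ($Q\cap\Gamma\ne\emptyset$). By Lemma 14, $Q\cap\Gamma=Q\cap(\omega^*+\Lambda)$. By (3), this set contains a point $\bar\omega$ with $\|W(x)-\bar\omega\|\le c\,[\delta+\|u(x)\|]$. Let $v$ be the projection of $W(x)$ onto $Q$. From (8) and $q(v-\bar\omega)=0$,
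$$\varphi(x)=q(W(x)-\bar\omega)=q(W(x)-v)+b(W(x)-v,v-\bar\omega)\le c\,\delta\,[\delta+\|u(x)\|].$$
By (13), either $\|u(x)\|\le\delta$ or $\min\{\|u(x)\|^{k-1},1\}\le c\,\delta$. For small $\delta$, both alternatives give $\|u(x)\|\le c\,\delta^{1/(k-1)}$. Now (7) yields (15).

*Case 2* ($Q\cap\Gamma=\emptyset$). We show that $Q$ and $\Gamma$ are a positive distance apart, so that (15) is vacuous. Otherwise there are $v_j\in Q$ and $e_j\to0$ with $v_j+e_j\in\Gamma$. By (3) at $\omega=0$, we may translate $v_j$ along $\Lambda$, within $Q$, so that $\|v_j\|\le c\operatorname{dist}(v_j,\Lambda)$. By Lemma 8 we still have $v_j+e_j=W(x_j)$ for some $x_j$. Then $\|v_j\|\le c\,[1+\|u(x_j)\|]$, and hence
$$r(x_j)\le c\|e_j\|(1+\|v_j\|)\le c\|e_j\|\,[1+\|u(x_j)\|].$$
By Lemma 11, the sequence $u(x_j)$ is bounded, and so is $v_j$. A limit point of $v_j$ lies in $Q\cap\Gamma$, a contradiction.

(i) Take $x^*$ nondegenerate, and let $(\mu;\nu)\in P$. From $w_1^\top A\mu=0$ we get $(A\mu)_i=0$ whenever $(A\mu^*)_i=0$. Thus $\mu^*-t\mu\in\mathcal K$ for small $t>0$, and
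$$0\le\nu^\top(\mu^*-t\mu)=-t\,\nu^\top\mu\le0.$$
So $P$ is complementary. The assertion follows from (15), (4) and (11).

(ii) Put $e=F(x)-\Pi_{\mathcal K}(F(x)-G(x))$ and $(\mu;\nu)=W(x)-(e;e)$. The characterization of the projection gives $\mu\in\mathcal K$, $\nu\in\mathcal K^\circ$ and $\mu^\top\nu=0$. Hence $(\mu;\nu)\in Q_1\times(\mathcal K^\circ\cap Q_1^\perp)$, where $Q_1$ is the face of $\mathcal K$ that contains $\mu$ in its relative interior. Apply (15) to these finitely many complementary cones. □

For polynomial data the type can be bounded by the degrees.

**Theorem 20.** *Let $m=n$, and let $F,G$ be polynomial of degrees at most $d_F,d_G\ge1$. Suppose that $F$ is monotone with respect to $G$ and that $G$ is strongly nonexpanding. Then $k\le d_Fd_G^{\,n-1}+1$. In particular, there is $\rho>0$ such that*
$$\operatorname{dist}(x,X^*)\le\rho\,\Big[r(x)+r(x)^{1/(d_Fd_G^{\,n-1}+1)}\Big],\qquad\forall x\in\mathbb R^n.$$

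*Proof.* Condition (A2) holds by Remark 3, and the same argument shows that $G$ is bijective. Its Jacobian is nonsingular, so $G^{-1}$ is analytic. Define
$$T(y)=F(G^{-1}(\nu^*+y))-\mu^*,\qquad f(y)=y^\top T(y).$$
The map $T$ is monotone and $T(0)=0$. Hence $f(th)=t\,h^\top T(th)$ is nondecreasing for $t\ge0$.

Let $Z$ be the orthogonal complement of $\{\nu\mid(\mu;\nu)\in\Lambda\text{ for some }\mu\}$. Write $G(x)-\nu^*=y+\nu$ with $y\in Z$ and $(\mu;\nu)\in\Lambda$. By Lemma 8, $W(x)-\omega^*-(\mu;\nu)=(T(y);y)$. Therefore
$$\varphi(x)=f(y),\qquad\|y\|\le\|u(x)\|\le\|y\|+\|T(y)\|.$$
If $Z=\{0\}$, then $u\equiv0$ and $k=2$. Otherwise $f>0$ on $Z\setminus\{0\}$ by Lemma 14. Let $k'$ be the largest order of vanishing of $f(th)$ over unit vectors $h\in Z$. For $\|u(x)\|\le1$, Lemma 15 gives
$$\|u(x)\|^{k'}\le c\|y\|^{k'}\le c\,\varphi(x).$$
For $\|u(x)\|\ge1$, inequality (13) does not depend on the exponent. Thus $k\le k'$.

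Fix a unit vector $h\in Z$ and a basis $h_2,\dots,h_n$ of $\{h\}^\perp$. Consider in $\mathbb C^n$ the system
$$h^\top(F(x)-\mu^*)=0,\qquad h_i^\top(G(x)-\nu^*)=0\quad(2\le i\le n).$$
The last $n-1$ equations have independent gradients at $x^*$, and near $x^*$ they define the smooth curve $t\mapsto G^{-1}(\nu^*+th)$. On this curve the first polynomial equals $h^\top T(th)\not\equiv0$. So $x^*$ is an isolated solution, and its multiplicity is the order of $h^\top T(th)$ at $t=0$.

By Bézout's inequality [23, Section 12.3], the multiplicity of an isolated solution of $n$ polynomial equations in $\mathbb C^n$ is at most the product of their degrees. Hence $k'-1\le d_Fd_G^{\,n-1}$. □

**Remark 21.** The proof of $k\le k'$ did not use polynomiality. In fact, for every analytic monotone pair with $m=n$, $G$ strongly nonexpanding and $Z\ne\{0\}$, we have $k=k'$.

To see this, choose $h\in Z$ of order $k'$. Consider the pair $(F-\mu^*,G-\nu^*)$, which has the same type, over the half-space $\{v\mid h^\top v\ge0\}$. Its only solution is $x^*$. At $x=G^{-1}(\nu^*+th)$ with $t\downarrow0$, the error has order $t$, while $r(x)=f(th)$ has order $t^{k'}$. So (14) forces $k'\le k$, and the exponent $1/k$ is optimal for this problem.

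## 4. Comparison with Existing Error Bounds

The first example compares Theorem 6 with (2). The other two show that neither (A2) nor (A3) can be omitted, and that the exponents of Section 3 are attained.

**Example 22.** Let $\gamma\ge1$ and $\mathcal K=\mathbb R^2_+$, with $A=U=I$ and $B=V=0$. Set
$$F(x)=\big(1+|x_1|^{\gamma-1}x_1;\ |x_2|^{\gamma-1}x_2\big),\qquad G(x)=x.$$
The scalar inequality $(|s|^{\gamma-1}s-|t|^{\gamma-1}t)(s-t)\ge2^{1-\gamma}|s-t|^{1+\gamma}$ shows that $F$ is $\gamma$-strongly $G$-monotone. Also $X^*=\{0\}$. Suppose that $\|x\|\le\rho\,\tilde r(x)^\theta$ for all $x$.

At $x=(-2t^{1+\gamma};t)$ with small $t>0$, we have $F(x)\ge0$ and
$$F(x)^\top x=-t^{1+\gamma}+(2t^{1+\gamma})^{1+\gamma}<0.$$
So $\tilde r(x)=2t^{1+\gamma}$ while $\|x\|\ge t$, which forces $\theta\le1/(1+\gamma)$. At $x=(0;t)$ with $t\to\infty$, we have $\tilde r(x)\sim t^{1+\gamma}$, which forces $\theta\ge1/(1+\gamma)$.

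Thus (2) fails, and the exponent of Theorem 6 is the only valid one. With $\gamma=1$ the example also contradicts Theorems 20, 24 and 28 of [7]. One gap in the proof of (2) is that it treats $q$ as convex on $\mathbb R^{2m}$, although (A1) only concerns points of $\Gamma$.

**Example 23.** Let $F$ be the projection of $\mathbb R^2$ onto the unit disc centered at $(-1;0)$, let $G(x)=x$, and let $\mathcal K=\{0\}$. These data are Lipschitz and semialgebraic, they satisfy (A1) and (A2), and $X^*=\mathbb R_+\times\{0\}$. At $x=(t\cos\beta-1;\,t\sin\beta)$ with $t>1$,
$$F(x)=(\cos\beta-1;\,\sin\beta),\qquad F(x)^\top x=(1+t)(1-\cos\beta).$$
Taking $\beta=t^{-2/3}$ and $t\to\infty$ gives $r(x)\to0$ and $\operatorname{dist}(x,X^*)\to\infty$. So (A3) cannot be omitted from Theorem 12, and semialgebraicity cannot replace analyticity in Theorem 18.

Next let $n=1$, $m=2$, $F=0$, $G(x)=(x;\,x/(1+x^2))$ and $\mathcal K=\{0\}\times\mathbb R$. These data are analytic, (A1) and (A3) hold, and $X^*=\{0\}$. However, $r(x)\to0$ as $x\to\infty$. So (A2) cannot be omitted either.

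**Example 24.** For odd $d$, the pair $F_i(x)=x_i^d$, $G(x)=x$ over $\mathbb R^n_+$ shows that Theorem 20 is optimal for degrees $(d,1)$. We now treat degrees $(3d,d)$, with $d\ge3$ odd and $n\ge2$. The chain $x_i\approx x_{i-1}^d$ is a familiar source of large Łojasiewicz exponents [24]; the difficulty is to realize it within a monotone pair.

With $x_0=0$, put
$$y_i=G_i(x)=x_i+x_i^d-x_{i-1}^d,\qquad y'=(y_2,\dots,y_n),\qquad s=\|y'\|,\qquad S=x_n^d,$$
and define
$$F_1=S^3+My_1s^2,\qquad(F_2,\dots,F_n)=\big[My_1^2+M'(1+s^2)\big]\,y'.$$
Here $M=192n$, and $M'$ is a large constant chosen below.

The triangular map $G$ is a diffeomorphism of $\mathbb R^n$. Put $a_i=d\,x_i^{d-1}/(1+d\,x_i^{d-1})\in[0,1)$. For $j\le i$,
$$\frac{\partial x_i}{\partial y_j}=(1-a_i)\prod_{l=j}^{i-1}a_l,\qquad\frac{\partial(x_i^d)}{\partial y_j}=\prod_{l=j}^ia_l,$$
and both derivatives vanish for $j>i$. All these numbers lie in $[0,1]$. Hence $G$ is strongly nonexpanding, and $|x_i|^d\le\|y\|_1:=\sum_j|y_j|$. Write $p=\partial S/\partial y_1=\prod_{l=1}^na_l$.

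To prove (A1), we show that the Jacobian of $F\circ G^{-1}$ has a nonnegative quadratic form. At $(\xi;\eta)\in\mathbb R\times\mathbb R^{n-1}$, this form is at least
$$\mathcal A\xi^2-\big(3\sqrt n\,S^2+4M|y_1|s\big)|\xi|\,\|\eta\|+\mathcal C\|\eta\|^2,$$
where $\mathcal A=3S^2p+Ms^2$ and $\mathcal C=My_1^2+M'(1+s^2)$. So it suffices to prove
$$18nS^4+32M^2y_1^2s^2\le4\mathcal A\mathcal C. \tag{16}$$
Let $R_0$ be a large constant depending only on $n$ and $d$.

*Case 1* ($|y_1|\ge R_0(1+s)$). Since $x_i^d=\sum_{j\le i}(y_j-x_j)$, for large $R_0$ we have
$$|x_i^d-y_1|\le\sqrt n\,s+n\|y\|_1^{1/d}\le|y_1|/2\qquad(1\le i\le n).$$
Thus $|y_1|/2\le|S|\le2|y_1|$. Also $|x_i|^d\ge R_0/2$ for all $i$, so $p\ge1/2$ for large $R_0$. The left side of (16) is at most $288ny_1^4+32M^2y_1^2s^2$, and the right side is at least $\frac32y_1^2(My_1^2+M's^2)$. Hence (16) holds if $M'\ge22M^2$.

*Case 2* ($|y_1|<R_0(1+s)$). The constants $c$ in this case do not depend on $M'$. We have $\|y\|_1\le c(1+s)$ and $y_1^2s^2\le c\,\mathcal A(1+s^2)$. Therefore (16) holds for large $M'$ once we show that
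$$S^4\le c\,\mathcal A(1+s^2). \tag{17}$$

Suppose first that $s\ge|x_n|/2$. Use $|S|\le(2s)^d$ if $s\le1$, and $|S|\le\|y\|_1$ if $s\ge1$. In both cases $|S|\le cs$, which gives (17).

Now suppose that $s<|x_n|/2$. Then $|x_n|^d\le c(1+|x_n|)$, so $x_n$, $s$, $y$ and $x$ are bounded. From $x_{i-1}^d=x_i^d+x_i-y_i$, downward induction gives
$$|x_{i-1}|^d\ge|x_i|^d+|x_i|/2,\qquad|x_{i-1}|\ge|x_i|>2s\qquad(2\le i\le n).$$
Multiplying the inequalities $|x_{i-1}|^d\ge|x_i|/2$ yields
$$|x_1|\prod_{l=1}^n|x_l|^{d-1}\ge2^{1-n}|S|.$$
Since $x$ is bounded, $|S|\le c\,p$. Thus $S^4\le c\,S^2p$, and (17) follows. This completes the proof of (A1).

Take $\mathcal K=\mathbb R^n_+$. At a solution $F_iG_i=0$ for all $i$, so $y'=0$. Then $S$ has the sign of $y_1$, and $y_1S^3=0$ forces $x=0$. Along $y=(t;0)$ with $t\downarrow0$, we have $x_i\sim t^{d^{i-1}}$, and therefore
$$\operatorname{dist}(x,X^*)\sim t,\qquad r(x)=tS^3\sim t^{3d^n+1},\qquad r_{\rm nat}(x)=S^3\sim t^{3d^n}.$$
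As $d_Fd_G^{\,n-1}=3d^n$, the exponents of Theorems 19(ii) and 20 are attained exactly.

For $\mathcal K=\{0\}\times\mathbb R^{n-1}$, the only solution is again $0$. It is nondegenerate because there are no inequality constraints, and $r(x)\sim t^{3d^n}$ along the same curve. So the exponent of Theorem 19(i) is attained as well.

## 5. Conclusion

We corrected the exponent in the main theorem of [7] and showed that its strong monotonicity hypothesis can be replaced by (A1)–(A3) together with local information. For analytic data satisfying (A1) and (A2), solvability alone gives a global Hölder error bound. In the polynomial setting of Theorem 20 the exponent is explicit, and it is optimal for the degrees in Example 24. Except in Theorem 6, our constants $\rho$ are not explicit. Estimating them, and finding the best exponent for the remaining pairs of degrees, are left open.

## References

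[1] R. Andreani, A. Friedlander, and S. A. Santos, "On the resolution of the generalized nonlinear complementarity problem," *SIAM Journal on Optimization*, vol. 12, pp. 303–321, 2002.

[2] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[3] O. L. Mangasarian and T.-H. Shiau, "Error bounds for monotone linear complementarity problems," *Mathematical Programming*, vol. 36, pp. 81–89, 1986.

[4] O. L. Mangasarian, "Error bounds for nondegenerate monotone linear complementarity problems," *Mathematical Programming*, vol. 48, pp. 437–445, 1990.

[5] H. C. Sun, Y. J. Wang, and L. Q. Qi, "Global error bound for the generalized linear complementarity problem over a polyhedral cone," *Journal of Optimization Theory and Applications*, vol. 142, pp. 417–429, 2009.

[6] H. C. Sun and Y. J. Wang, "Global error bound estimation for the generalized nonlinear complementarity problem over a closed convex cone," *Journal of Applied Mathematics*, Article ID 245458, 2012.

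[7] H. C. Sun and Y. J. Wang, "A sharper global error bound for the generalized nonlinear complementarity problem over a polyhedral cone," *Abstract and Applied Analysis*, Article ID 209340, 2013.

[8] Z.-Q. Luo and J.-S. Pang, "Error bounds for analytic systems and their applications," *Mathematical Programming*, vol. 67, pp. 1–28, 1994.

[9] T.-S. Pham and C. H. Nguyen, "Complementary problems with polynomial data," arXiv:1908.00332, 2019.

[10] L. Ling, C. Ling, and H. He, "Properties of the solution set of generalized polynomial complementarity problems," arXiv:1905.00670, 2019.

[11] H. C. Sun, "Error bound for the generalized complementarity problem with analytic functions," *International Journal of Automation and Computing*, 2012, doi:10.1007/s11633-012-0646-0.

[12] W. H. Yang, "Error bounds for convex polynomials," *SIAM Journal on Optimization*, vol. 19, pp. 1633–1647, 2009.

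[13] G. Li, "Global error bounds for piecewise convex polynomials," *Mathematical Programming*, vol. 137, pp. 37–64, 2013.

[14] M. Yi, G. Li, and T. K. Pong, "Error bound for convex inequality systems via error-bound residual functions," arXiv:2612.36997, 2026.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[16] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[17] R. T. Rockafellar, "Ordinary convex programs without a duality gap," *Journal of Optimization Theory and Applications*, vol. 7, pp. 143–148, 1971.

[18] L. Slot, D. Steurer, and M. Wiedmer, "Hesse's redemption: efficient convex polynomial programming," arXiv:2511.03440, 2025.

[19] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publications Mathématiques de l'IHÉS*, vol. 67, pp. 5–42, 1988.

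[20] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, "From error bounds to the complexity of first-order descent methods for convex functions," *Mathematical Programming*, vol. 165, pp. 471–507, 2017.

[21] J. Bruna, A. Nagel, and S. Wainger, "Convex hypersurfaces and Fourier transforms," *Annals of Mathematics*, vol. 127, pp. 333–365, 1988.

[22] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.

[23] W. Fulton, *Intersection Theory*, 2nd edition, Springer, 1998.

[24] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Periodica Mathematica Hungarica*, vol. 38, pp. 213–221, 1999.
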